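\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\rU}{\mathrm{U}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rW}{\mathrm{W}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Zs}{\mathbb{Z}_{s+1}}

\begin{document}

\pagestyle{plain}

\title{A Short Proof of the Rate Bounds for\\ Private Structured-Subset Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\thispagestyle{plain}

\begin{abstract}
We give a short, self-contained proof of the rate bounds of Issa and Heidarzadeh for \emph{Private Structured-Subset Retrieval (PSSR)}. In this problem, $N$ non-colluding servers hold the same $K$ messages, and a user privately retrieves $D$ of them whose index set lies in a known family. The lower bound states that balanced $\{0,1\}$-linear schemes attain the rate given by a certain linear program. Its original proof schedules the recovery of subpackets over $D$ rounds. We replace the schedule by a cyclic delay, under which the decoding equations are always uniquely solvable. The proof attains the rate exactly over every fixed finite field and shows that the round constraint of the program can be deleted. It multiplies the subpacketization level by a factor that depends on the field and on the solution of the program. For solutions that satisfy an additional causality condition, which always holds when $D=2$, we show that this factor can be avoided.
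\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) asks how much a user must download in order to obtain a message from replicated servers while hiding its index from each of them. Sun and Jafar~\cite{SJ2017} determined the optimal retrieval rate. Banawan and Ulukus~\cite{BU2018} considered the multi-message problem, in which any $D$ of the $K$ messages may be requested, and Heidarzadeh, Wang, and Sprintson~\cite{HWS2025} used linear programming to design multi-message schemes whose coefficients are all $0$ or $1$.

Issa and Heidarzadeh~\cite{IH2026} introduced \emph{Private Structured-Subset Retrieval (PSSR)}, where only the members of a prescribed family of $D$-subsets can be requested. Their companion papers treat contiguous blocks~\cite{IH2026PCBR} and a secure variant~\cite{IH2026SPSSR}. The main theorem of~\cite{IH2026} places the best rate of balanced $\{0,1\}$-linear schemes between an upper bound $R^{*}$, obtained by ordering the candidate demands, and a lower bound $R_{*}$, obtained from a linear program. We know of no other proof of this lower bound.

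The difficulty lies in the lower bound. After the unwanted messages have been canceled, a downloaded sum may still contain several wanted ones. In~\cite{IH2026}, the user decodes such sums successively, so all terms of a sum but one must be known in advance. This calls for $D$ recovery rounds, separate indexing rules for each kind of sum, and a comparison, in every round, of the subpackets needed with those already recovered.

In this paper, we prove the theorem without any order of recovery. We replace each subpacket by a cyclic sequence whose terms add up to zero. In each sum, the term to be recovered is read at time $t$, and every other term at time $t-1$. The user then learns $Y(t)-MY(t-1)$ for some matrix $M$, where $Y$ lists the wanted sequences. For a suitable period, this determines $Y$ \emph{whatever the matrix $M$ is}, by a pigeonhole argument on the powers of $M$. The delayed demand terms can therefore be indexed arbitrarily, provided that no server sees an index twice. The price is a larger subpacketization level, which the rate bounds do not restrict.

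The argument also covers a case that the original one misses. The linear program allows a sum to be used in an earlier round than the one in which it becomes available. We give a feasible, though not optimal, point of this kind at which no indexing of the type used in~\cite{IH2026} is decodable in characteristic two.

Several ingredients are borrowed. The linear program and the side--target pairings are those of~\cite{IH2026}, which builds on~\cite{BU2018,HWS2025}, and privacy through random permutations is as in~\cite{SJ2017}. Our converse is a condensed form of the recursion in~\cite{SJ2017,CWJ2018,IH2026}, and we claim no novelty for it. Delays are the standard way to resolve cyclic dependence in network coding~\cite{KM2003}, and PIR schemes with memory appear in~\cite{HFWH2018} for private streaming. Cyclic shifts of zero-sum sequences are familiar from array codes~\cite{BR1993} and circular-shift network codes~\cite{TSLYL2017,SH2020,NJ2021}, as is leaving one term of such a sequence untransmitted. Our contribution is to use these devices, privately and with $\{0,1\}$ coefficients in every characteristic, to eliminate the recovery schedule.

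\section{Problem Setup}

We use the model of~\cite{IH2026}. Write $[i:j]=\{i,\dots,j\}$, and fix a prime power $q$. Random variables are in bold, and entropies are in $q$-ary units.

Each of $N\geq 2$ servers stores the messages $\bX_1,\dots,\bX_K$, which are independent and uniform over $\Fq^{F}$. The coordinates of a message are its \emph{subpackets}, and $F$ is the \emph{subpacketization level}. For $\rS\subseteq[1:K]$, let $\bX_{\rS}=(\bX_i)_{i\in\rS}$.

The \emph{candidate demands} $\rW_1,\dots,\rW_E$ are $D$-subsets of ${[1:K]}$, where $2\leq D<K$. The user's demand $\mathbf{W}$ is independent of the messages and equals each candidate with positive probability. When $\mathbf{W}=\rW$, the messages indexed by $\rW$ are \emph{demand messages} and the others are \emph{interference messages}.

The user sends a query $\bQ_n^{[\rW]}$ to server $n$ and receives an answer $\bA_n^{[\rW]}$, which is a function of that query and the messages. We write $\bQ^{[\rW]}$ and $\bA^{[\rW]}$ for the tuples of all queries and all answers. The tuple $\bQ^{[\rW]}$ is independent of the messages. A PSSR scheme must meet two conditions:
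\begin{itemize}
\item \emph{Correctness:} $\bQ^{[\rW]}$ and $\bA^{[\rW]}$ determine $\bX_{\rW}$.
\item \emph{Privacy:} for each $n$, the triple $(\bQ_n^{[\rW]},\bA_n^{[\rW]},\bX_{[1:K]})$ has the same distribution for all candidates $\rW$.
\end{itemize}
Its \emph{retrieval rate} is
\begin{equation}\label{eq:rate}
\frac{DF}{\sum_{n=1}^{N}H(\bA_n^{[\mathbf{W}]}\mid\bQ_n^{[\mathbf{W}]})}.
\end{equation}
A scheme is \emph{balanced $\{0,1\}$-linear} if every answer is a list of requested linear combinations of subpackets with coefficients in $\{0,1\}$, the $N$ queries have equal length, and the $N$ answers have equal length. The maximum rate of such schemes is taken over all subpacketization levels.

\section{Main Results}

We first recall the program of~\cite{IH2026}. Its variables are a positive integer $L$ and the following nonnegative integers:
\begin{itemize}
\item $T_{\rU}$, for non-empty $\rU\subseteq[1:K]$;
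\item $I^{[\rW]}_{\rU,\rV}$, for each candidate $\rW$, each $\rU\subseteq[1:K]$ with $\rU\not\subseteq\rW$, and each non-empty $\rV\subseteq\rW\setminus\rU$;
\item $J^{[\rW]}_{\rV,i}(k)$, for each candidate $\rW$, each $\rV\subseteq\rW$ with ${|\rV|\geq2}$, each $i\in\rV$, and each $k\in[|\rV|:D]$.
\end{itemize}
We drop the superscript $[\rW]$, and sums range only over indices for which the variable is defined. Put $T=\sum_{\rU}T_{\rU}$ and $w(\rU,\rV)=|(\rU\cup\rV)\cap\rW|$, and abbreviate
\begin{align*}
G_{\rV}(m)&=T_{\rV}+(N-1)\sum_{\rU:\,w(\rU,\rV)\leq m}I_{\rU,\rV},\\
\bar J_{\rV,i}(m)&=\sum_{k\leq m}J_{\rV,i}(k),\\
P_i(m)&=G_{\{i\}}(m)+\sum_{\rV}\bar J_{\rV,i}(m).
\end{align*}
For $m=D$, the restrictions on these sums are vacuous. An assignment of the variables is a \emph{feasible point} if, for every candidate $\rW$,
\begin{align}
&\sum_{\rV}I_{\rU,\rV}+(N-1)\sum_{\rV\subseteq\rU}I_{\rU\setminus\rV,\rV}\leq T_{\rU},
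\quad\forall\rU\not\subseteq\rW,\label{eq:pair}\\
&P_i(D)=L/N,\quad\forall i\in\rW,\label{eq:count}\\
&\sum_{i\in\rV}\bar J_{\rV,i}(D)\leq G_{\rV}(D),
\quad\forall\rV\subseteq\rW,\ |\rV|\geq2,\label{eq:supply}\\
&N\sum_{\substack{\rU\ni i,\ \rV:\\ w(\rU,\rV)\leq m+1}}I_{\rU,\rV}
+\sum_{\rV\ni i}\ \sum_{i'\in\rV\setminus\{i\}}\bar J_{\rV,i'}(m+1)\nonumber\\
&\quad\leq(N-1)P_i(m),\quad\forall i\in\rW,\ m\in[1:D-1],\label{eq:round}\\
&\sum_{\rU\ni i}T_{\rU}\leq L,\quad\forall i\in[1:K].\label{eq:reuse}
\end{align}
These are constraints (8)--(12) of~\cite{IH2026}, in the same order. We call~\eqref{eq:round} the \emph{round constraint}.

Taking $L=N$, all $T_{\{i\}}=1$, and all other variables zero gives a feasible point. After division by $L$, minimizing $T/L$ is a linear program with rational data, so the minimum is attained, with or without~\eqref{eq:round}.

\begin{theorem}\label{thm:rate}
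For every prime power $q$, every $N\geq2$, and all candidate demands $\rW_1,\dots,\rW_E$, every PSSR scheme has rate at most
\begin{equation*}
R^{*}=D\Bigg(\max_{\pi}\sum_{j=1}^{E}\frac{\big|\rW_{\pi(j)}\setminus\bigcup_{k<j}\rW_{\pi(k)}\big|}{N^{j-1}}\Bigg)^{-1},
\end{equation*}
where $\pi$ ranges over the permutations of $[1:E]$, and some balanced $\{0,1\}$-linear PSSR scheme has rate
\begin{equation*}
R_{*}=\frac{D}{N}\Big(\min\frac{T}{L}\Big)^{-1},
\end{equation*}
where the minimum is over all feasible points. The second assertion remains true if~\eqref{eq:round} is deleted from the program.
\end{theorem}

Apart from its last sentence, this is~\cite[Theorem~1]{IH2026}. The upper bound is proved in Section~\ref{sec:converse}. For the lower bound, Sections~\ref{sec:code}--\ref{sec:verify} turn any point satisfying \eqref{eq:pair}--\eqref{eq:supply} and~\eqref{eq:reuse} into a scheme of rate $DL/(NT)$. This scheme has subpacketization level $sL$ and retrieves $sT_{\rU}$ combinations with message support $\rU$ from each server, where $s$ depends on $q$ and $DL$.

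The next result is not needed for Theorem~\ref{thm:rate}, but it explains what the round constraint is good for. Call a feasible point \emph{causal} if~\eqref{eq:supply} holds round by round, that is, if
\begin{equation}\label{eq:causal}
\sum_{i\in\rV}\bar J_{\rV,i}(m)\leq G_{\rV}(m)
\end{equation}
for all candidates $\rW$, all $\rV\subseteq\rW$ with $|\rV|\geq2$, and all ${m\in[|\rV|:D]}$. For $D=2$, every feasible point is causal.

\begin{theorem}\label{thm:sub}
For every causal feasible point and every $q$, there is a balanced $\{0,1\}$-linear PSSR scheme with rate $DL/(NT)$ and subpacketization level $L$.
\end{theorem}

\begin{remark}
A separate result, \cite[Theorem~2]{IH2026}, bounds the subpacketization level needed for rate $R_{*}$ from above by the least $L$ among the minimizers of $T/L$. Theorem~\ref{thm:sub}, which is the successive decoding argument of~\cite{IH2026} in our notation, gives that bound when a causal minimizer attains this least $L$. We do not prove it otherwise. Condition~\eqref{eq:causal} is implicit in the description of the rounds in~\cite{IH2026}, but it does not follow from the constraints; see Section~\ref{sec:example}.
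\end{remark}

\section{Converse Proof}\label{sec:converse}

Consider any PSSR scheme and any candidate $\rW$, and omit the superscript $[\rW]$. For $\rS\subseteq[1:K]$, let
\[
h(\rS)=\sum_{n=1}^{N}H(\bA_n\mid\bQ_n,\bX_{\rS}).
\]
By privacy, $h(\rS)$ does not depend on $\rW$, and $h(\emptyset)$ is the denominator of~\eqref{eq:rate}. Replacing $\bQ_n$ by $\bQ$ does not change $h(\rS)$: once all queries are fixed, the messages are still independent and uniform, and $\bA_n$ is a function of them specified by the $n$th query alone. Hence
\begin{align*}
h(\rS)&\geq H(\bA\mid\bQ,\bX_{\rS})\\
&=H(\bX_{\rW},\bA\mid\bQ,\bX_{\rS})\\
&=F\,|\rW\setminus\rS|+H(\bA\mid\bQ,\bX_{\rS\cup\rW})\\
&\geq F\,|\rW\setminus\rS|+\tfrac{1}{N}\,h(\rS\cup\rW).
\end{align*}
The four steps use subadditivity, correctness, the chain rule, and the fact that a tuple has at least the average entropy of its components. Starting from $\rS=\emptyset$, apply this inequality to $\rW_{\pi(1)},\dots,\rW_{\pi(E)}$ in turn. Since $h\geq0$, we obtain
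\[
h(\emptyset)\geq F\sum_{j=1}^{E}\frac{\big|\rW_{\pi(j)}\setminus\bigcup_{k<j}\rW_{\pi(k)}\big|}{N^{j-1}}
\]
for every $\pi$. The rate is therefore at most $R^{*}$.

\section{Achievability Proofs}

Fix a point satisfying \eqref{eq:pair}--\eqref{eq:supply} and~\eqref{eq:reuse}. We construct and verify the scheme of Theorem~\ref{thm:rate} first, and prove Theorem~\ref{thm:sub} at the end of the section.

\subsection{Zero-Sum Sequences}\label{sec:code}

A sequence indexed by $\Zs=\{0,\dots,s\}$, with indices taken modulo $s+1$, is \emph{zero-sum} if its terms add up to zero.

\begin{lemma}\label{lem:delay}
Let $r\geq1$ and $s=(q^{r^2})!$. For every $r\times r$ matrix $M$ over $\Fq$, a zero-sum sequence $y:\Zs\to\Fq^{r}$ is determined by the vectors $y(t)-My(t-1)$, $t\in\Zs$.
\end{lemma}

\begin{proof}
There are $q^{r^2}$ matrices of this size, so $M^{u}=M^{u+v}$ for some $u,v\in[1:q^{r^2}]$. As $u\leq s$ and $v\mid s$, we have $M^{s}=M^{2s}$. By linearity, it suffices to show that $y=0$ if $y(t)=My(t-1)$ for all $t$. In that case, since $s=-1$ in $\Zs$,
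\[
y(t-1)=M^{s}y(t)=M^{2s}y(t)=y(t-2).
\]
Thus $y$ is constant. Its sum is $(s+1)y(0)=y(0)$, because $q\mid s$, and so $y=0$.
\end{proof}

Take $s$ from the lemma with $r=DL$, and let each message consist of $L$ \emph{blocks} of $s$ subpackets. To a block $x=(x_1,\dots,x_s)$ associate the $\{0,1\}$-linear combinations
\begin{equation*}
\hat x(t)=\sum_{u\in[1:s]\setminus\{t\}}x_u,\qquad t\in\Zs.
\end{equation*}
Each $x_u$ occurs in exactly $s$ of them, so $\hat x$ is zero-sum. Moreover, $\hat x$ determines $x$, since $x_u=\hat x(0)-\hat x(u)$.

\subsection{Side--Target Pairings}\label{sec:pair}

Give every server a copy of one ordered list of $T$ \emph{rows}, of which $T_{\rU}$ have \emph{support} $\rU$. A row \emph{contains} the message indices in its support, and it will carry one block of each of these messages. The list does not depend on the demand.

Now fix the demand $\rW$. By~\eqref{eq:pair}, we can select disjoint groups of $N$ rows from the list, $I_{\rU,\rV}$ groups for each $(\rU,\rV)$, each consisting of a \emph{side} with support $\rU$ and $N-1$ \emph{targets} with support $\rU\cup\rV$. For a group $\rho_0,\dots,\rho_{N-1}$ and each $n\in[1:N]$, the copies of these rows at servers $n,\dots,n+N-1$ (modulo $N$), respectively, form a \emph{bundle}. The bundles are disjoint and cover all copies of the selected rows. Each has one row at every server and exactly one side, and all its rows contain the same interference messages.

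A row has \emph{type} $\rV\subseteq\rW$ if its support is $\rV$ or if it is a target in a $(\rU,\rV)$-bundle for some $\rU$. Each server has $G_{\rV}(D)$ rows of type $\rV$. At each server, let $i\in\rW$ \emph{own} all rows of type $\{i\}$, together with $\bar J_{\rV,i}(D)$ rows of each larger type $\rV\ni i$. By~\eqref{eq:supply}, this can be done so that no row has two owners. By~\eqref{eq:count}, each $i\in\rW$ then owns exactly $L$ rows over all servers.

\subsection{Block Indexing}\label{sec:index}

For each $i\in[1:K]$, we give every row $\rho$ containing $i$ a label $\lambda_i(\rho)\in[1:L]$, so that no label of $i$ repeats at a server. By~\eqref{eq:reuse}, a server has at most $L$ such rows.
\begin{itemize}
\item If $i\in\rW$, give the $L$ rows owned by $i$ the labels $1,\dots,L$.
\item If $i\notin\rW$, give each bundle containing $i$ its own label, shared by all its rows. There are at most $L$ such bundles, since each has a row at Server~1.
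\end{itemize}
In both cases, give the remaining rows containing $i$ at each server arbitrary distinct labels not yet used for $i$ at that server.

\subsection{Scheme Description}

The user draws a permutation $\sigma_i$ of $[1:L]$ for each message $i$ and an offset $\theta_{i,\ell}\in\Zs$ for each $i$ and each label $\ell$, all independently and uniformly. Let
\[
Y_{i,\ell}(t)=\hat x(t+\theta_{i,\ell}),
\]
where $x$ is block number $\sigma_i(\ell)$ of message $i$. Set $\delta_i(\rho)=0$ if $i$ owns $\rho$, and $\delta_i(\rho)=1$ otherwise. For each row $\rho$, the user asks its server for
\begin{equation}\label{eq:answer}
Z_{\rho}(t)=\sum_{i\text{ in }\rho}Y_{i,\lambda_i(\rho)}\big(t-\delta_i(\rho)\big),\qquad t\in[1:s].
\end{equation}
The query lists, for each row $\rho$ in order and each $i$ in $\rho$, the block number and the net offset
\begin{equation}\label{eq:query}
\Big(\sigma_i\big(\lambda_i(\rho)\big),\ \theta_{i,\lambda_i(\rho)}-\delta_i(\rho)\Big).
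\end{equation}

\subsection{Privacy, Correctness, and Rate}\label{sec:verify}

\emph{Privacy.} At one server, the labels of each message are distinct. Its block numbers in~\eqref{eq:query} therefore form a uniformly random sequence without repetition, and its net offsets are uniform and independent of one another and of the block numbers. Different messages use independent randomness. Hence the distribution of the query depends only on the list of rows, and not on $\rW$. The query is independent of the messages and together with them determines the answer, so privacy holds.

\emph{Correctness.} Formula~\eqref{eq:answer} defines a zero-sum sequence on $\Zs$, so the user also knows $Z_{\rho}(0)$. Let $Y(t)\in\Fq^{DL}$ be the vector of all $Y_{i,\ell}(t)$ with $i\in\rW$ and $\ell\in[1:L]$.

For each such $(i,\ell)$, let $\rho$ be the row owned by $i$ with ${\lambda_i(\rho)=\ell}$. Either $\rho$ contains no interference, or it is a target. In the second case, subtract from $Z_{\rho}(t)$ the value at $t$ of the side in its bundle. The interference cancels, because it has the same labels and delay $1$ in both rows. Sides have no owner, so the only undelayed term in either case is $Y_{i,\ell}(t)$. What remains is thus $Y_{i,\ell}(t)$ plus a linear combination of the entries of $Y(t-1)$, with known coefficients that do not depend on $t$.

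Collecting these $DL$ expressions, the user obtains
\[
Y(t)-MY(t-1),\qquad t\in\Zs,
\]
for a known matrix $M$. Since $Y$ is zero-sum, Lemma~\ref{lem:delay} determines $Y$, and hence every block of every demand message.

\emph{Rate.} The summands in~\eqref{eq:answer} come from different messages, so all coefficients are $0$ or $1$. All queries have the same format, and every answer has $sT$ symbols. Given the query, these symbols are independent and uniform, because distinct rows at a server use distinct blocks and any $s$ terms of $\hat x$ determine $x$. The scheme is therefore balanced $\{0,1\}$-linear, with rate
\[
\frac{D\cdot sL}{N\cdot sT}=\frac{DL}{NT}.
\]
Choosing a point that minimizes $T/L$ completes the proof of Theorem~\ref{thm:rate}.\hfill$\square$

\subsection{Reducing the Subpacketization Level}

To prove Theorem~\ref{thm:sub}, suppose that the point also satisfies~\eqref{eq:round} and~\eqref{eq:causal}. Let each message have $L$ subpackets, let $Y_{i,\ell}$ be subpacket $\sigma_i(\ell)$ of message $i$, and let row $\rho$ return the single symbol $\sum_{i\text{ in }\rho}Y_{i,\lambda_i(\rho)}$. Privacy and the rate follow as before, and the user obtains $Y-MY$. We make this system triangular by using the freedom left in Sections~\ref{sec:pair} and~\ref{sec:index}.

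First, give each owned row a \emph{round}. For a row of type $\{i\}$, this is the number of demand messages it contains. For $|\rV|\geq2$, take $k=|\rV|,\dots,D$ in order, and at each server let each $i\in\rV$ own $J_{\rV,i}(k)$ further rows of type $\rV$ that contain at most $k$ demand messages. These rows exist by~\eqref{eq:causal}, and their round is $k$. At each server, $i$ now owns $P_i(m)$ rows of round at most $m$. A label of $i$ inherits the round of the row that $i$ owns with that label.

Next, fix $i\in\rW$ and a server. An occurrence of $i$ in a row that $i$ does not own has \emph{deadline}
\begin{itemize}
\item $w(\rU,\rV)$, if the row lies in a $(\rU,\rV)$-bundle with $i\in\rU$;
\item $k$, if the row is owned, has round $k$, and has type $\rV\ni i$.
\end{itemize}
The two cases are disjoint, and all deadlines lie in $[2:D]$. The left side of~\eqref{eq:round} counts the occurrences with deadline at most $m+1$. The right side counts the labels of $i$ of round at most $m$ whose owned rows are at other servers. Taking the occurrences in order of deadline, we can thus give each an unused label whose round is smaller than its deadline. Occurrences without a deadline receive arbitrary unused labels.

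In the equation of an owned row of round $k$, every term other than the owner's has deadline at most $k$, and hence a label of round less than $k$. The user can therefore solve for $Y$ round by round, which proves Theorem~\ref{thm:sub}.\hfill$\square$

\section{An Illustrative Example}\label{sec:example}

We illustrate the scheme at a feasible point that is not causal. Let $N=2$, and take six messages $a,\dots,f$ with candidates $\rW_1=\{a,b,c\}$ and $\rW_2=\{d,e,f\}$. Writing sets as words, let $L=6$ and
\begin{gather*}
T_a=T_b=T_c=2,\qquad T_e=T_f=3,\\
T_{ad}=T_{bd}=T_{cd}=1,\qquad T_{abcd}=3.
\end{gather*}
For $\rW_1$, let
\begin{gather*}
I_{cd,ab}=I_{ad,bc}=I_{bd,ac}=1,\\
J_{ab,a}(2)=J_{bc,b}(2)=J_{ac,c}(2)=1.
\end{gather*}
For $\rW_2$, let $I_{a,d}=I_{b,d}=I_{c,d}=1$. All other variables are zero.

Constraints \eqref{eq:pair}--\eqref{eq:supply} and~\eqref{eq:reuse} hold by inspection. For $\rW_1$, constraint~\eqref{eq:round} reads $1\leq2$ when $m=1$ and $3\leq3$ when $m=2$. For $\rW_2$, its left side is zero. The point is thus feasible. It is not causal, because $\bar J_{ab,a}(2)=1$ while $G_{ab}(2)=0$.

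\subsection{Failure of Uncoded Indexing}

The schemes constructed in~\cite[Section~V]{IH2026} use one subpacket of each participating message in a symbol, and never repeat a subpacket at a server. Consider such a scheme at this point, with $q$ even. Each of $a,b,c,d$ occurs in six rows per server, so each of their $24$ subpackets appears exactly once at each server. The $24$ symbols involving these messages therefore add up to zero, and span a space of dimension at most $23$.

The projection of this space onto the coordinates of $d$ has dimension $6$, so the kernel of the projection has dimension at most $17$. It cannot contain all $18$ subpackets of $a,b,c$. The other symbols involve only $e$ and $f$, so no indexing serves $\rW_1$.

Thus the assertion in~\cite[Section~V-F]{IH2026} that every feasible point specifies a valid scheme of that form needs a further hypothesis, such as~\eqref{eq:causal}. The example contradicts neither theorem of~\cite{IH2026}, since the point is not a minimizer: one singleton of each message and the sums $ad,be,cf$ give a feasible point with $T/L=9/4<3$.

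\subsection{Recovery with a Cyclic Delay}

{\renewcommand{\arraystretch}{1.2}
\begin{table}[t]
\centering
\caption{Rows and labels for the demand $\{a,b,c\}$}\label{tab:example}
\begin{tabular}{|c|c|}
\hline
Server 1 & Server 2\\
\hline\hline
$a_1,a_2,b_1,b_2,c_1,c_2$ & $a_3,a_4,b_3,b_4,c_3,c_4$\\
$e'_1,e'_2,e'_3,f'_1,f'_2,f'_3$ & $e'_4,e'_5,e'_6,f'_4,f'_5,f'_6$\\
\hline\hline
$c'_4+d'_1$ & $c'_2+d'_4$\\
$a'_4+d'_2$ & $a'_2+d'_5$\\
$b'_4+d'_3$ & $b'_2+d'_6$\\
\hline\hline
$a_5+b'_3+c'_6+d'_4$ & $a_6+b'_1+c'_5+d'_1$\\
$b_5+c'_3+a'_6+d'_5$ & $b_6+c'_1+a'_5+d'_2$\\
$c_5+a'_3+b'_6+d'_6$ & $c_6+a'_1+b'_5+d'_3$\\
\hline
\end{tabular}
\end{table}}

Table~\ref{tab:example} shows our scheme for $\rW_1$. Here $a_\ell$ stands for $Y_{a,\ell}(t)$ and $a'_\ell$ for $Y_{a,\ell}(t-1)$, and likewise for the other messages. The singletons reveal the demand blocks with labels $1$ to $4$. After removing the sides and these known blocks from the targets, the user holds
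\begin{gather*}
a_5+c'_6,\qquad c_6+b'_5,\qquad b_5+a'_6,\\
a_6+c'_5,\qquad c_5+b'_6,\qquad b_6+a'_5.
\end{gather*}
These six sums form a cycle and would be linearly dependent without the delay.

For $q=2$, the value $s=4$ already suffices, far below the one in Lemma~\ref{lem:delay}. Evaluating the six sums at $t,t-1,\dots,t-5$, respectively, and adding gives
\[
a_5(t)+a_5(t-6)=a_5(t)+a_5(t-1).
\]
This determines $a_5$ up to a constant, which the zero-sum condition fixes because the period $5$ is odd. The other five sequences then follow along the cycle.

\section{Open Problems and Future Directions}

Theorem~\ref{thm:rate} remains valid without the round constraint, but we do not know whether deleting that constraint increases $R_{*}$ for some demand family. We also do not know whether the original program always has a causal minimizer. If one always exists among the minimizers with least $L$, then Theorem~\ref{thm:sub} yields the subpacketization upper bound of~\cite{IH2026} in general.

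The value of $s$ in Lemma~\ref{lem:delay} was chosen to handle all matrices at once, whereas a scheme involves only one matrix for each candidate demand. It would be useful to know how small $s$ can be made by a good choice of labels, and whether a single scheme can serve all fields at points that are not causal. The question of the gap between $R_{*}$ and $R^{*}$, raised in~\cite{IH2026}, is not addressed by our argument.

\end{document}
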